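# Polynomial-Time Proper Learning of Ternary and Full-Support Integer Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of independent integer random variables are a basic model of count data. They can be learned from a number of samples that does not depend on the number $n$ of summands, but the fast learners return hypotheses outside the class. For summands with three or more values, the best published proper learner searches a cover and needs $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ time to reach total variation error $\varepsilon$. We present RootFit, which properly learns every sum of independent $\{0,1,2\}$-valued variables in time $\mathrm{poly}(1/\varepsilon,\log n)$ from the optimal number of samples, $O(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$. It relies on a new structure theorem: up to error $\varepsilon$, all but $O(\log(1/\varepsilon))$ summands can be taken to avoid the value $1$. Elementary symmetric polynomials then reduce the fitting problem to polynomially many systems of constant degree in $O(\log(1/\varepsilon))$ variables. The same bounds hold over every fixed alphabet when the probabilities of the summands are bounded away from zero.

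## 1 Introduction

A $k$-SIIRV of order $n$ is a sum of $n$ independent random variables with values in $\{0,\dots,k-1\}$. The case $k=2$ is the Poisson binomial distribution (PBD), whose learnability was established by Daskalakis, Diakonikolas and Servedio (2012). Daskalakis et al. (2013) learned general $k$-SIIRVs with $\mathrm{poly}(k/\varepsilon)$ samples and time. Diakonikolas, Kane and Stewart (2016a) showed that the optimal sample size is $\Theta(k\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$.

Much less is known about *proper* learning, where the output must itself be a $k$-SIIRV of order $n$. Searching a cover takes $(1/\varepsilon)^{O(k\log(1/\varepsilon))}$ time, and essentially smaller covers do not exist (Diakonikolas et al., 2016a). Diakonikolas et al. (2016b) reduced the time for $k=2$ to $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ and asked for faster proper learners for more general sums. We know of no published improvement on cover search for any $k\ge3$.

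Two obstacles stand in the way. The first is structural. A PBD is described by real parameters, and moment matching reduces these to $O(\log(1/\varepsilon))$ distinct values. For $k=3$ the parameters become complex, and low-order moments no longer determine the distribution: two such sums can share $\Omega(n)$ moments and have disjoint supports (Diakonikolas et al., 2016a).

The second obstacle is algebraic. Even with $d=O(\log(1/\varepsilon))$ unknown parameters, the natural polynomial system has degree growing with $d$. General solvers then take $d^{O(d)}$ time, which is superpolynomial in $1/\varepsilon$. Guessing the multiplicities of the parameters has a similar cost.

Our algorithm, *RootFit*, overcomes both obstacles by working with the roots of the generating polynomial. Exponentially small perturbations move almost all roots of a 3-SIIRV onto the imaginary axis. Further perturbations merge them until only polynomially many multiplicity patterns are possible. For each pattern, we take the elementary symmetric polynomials of the parameters of equal multiplicity as the unknowns. The resulting system has constant degree and $O(\log(1/\varepsilon))$ variables, and a connectedness argument shows that it needs no explicit constraints on individual roots. **This properly learns all 3-SIIRVs in polynomial time with optimal sample complexity** (Theorem 5).

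The method also reaches larger alphabets. For every fixed $k$ and $\gamma>0$, it learns in polynomial time, with a $k$-SIIRV as hypothesis, all sums whose summands give each value probability at least $\gamma$ (Theorem 7).

## 2 Background

**Notation.** Let $\mathcal S_{n,k}$ be the set of laws of $k$-SIIRVs of order $n$. We call 3-SIIRVs *ternary sums*. We identify a distribution with its generating polynomial, so independent sums correspond to products. The norms $\|F\|_1$ and $\|F\|_2$ refer to coefficients, and $\|F\|=\max_{|s|=1}|F(s)|$. Thus $\|F\|_2\le\|F\|\le\|F\|_1$.

The target $P$ has mean $\mu$ and variance $\sigma^2$. We assume that $\varepsilon$ is below a small constant and put $L=\log(1/\varepsilon)$ and $\delta=\varepsilon^4$. Constants may depend on $k$ and $\gamma$. "Polynomial" means $\varepsilon^{-O(1)}$, with an additional factor $\mathrm{poly}(\log n)$ for bit sizes and running times. Proofs appear in the Appendix.

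**Complex Bernoulli parameters.** For $p\in\mathbb C$, let $\ell_p(s)=1+p(s-1)$. Every distribution on $\{0,\dots,k-1\}$ is a product of $k-1$ such factors, with nonreal parameters in conjugate pairs. The distributions on $\{0,1,2\}$ are exactly the products $\ell_p\ell_{p'}$ with $p,p'\in[0,1]$ and the products $\ell_p\ell_{\bar p}$ with $|p-\frac12|\le\frac12$. For any distribution $f=\sum_i f_is^i$ and $|s|=1$,
$$|f(s)|^2=1-\sum_{i<j}f_if_j\,|s^i-s^j|^2. \tag{1}$$

**Elementary symmetric polynomials.** For a multiset $\mathcal Z$, the elementary symmetric polynomials (ESPs) are defined by $\prod_{z\in\mathcal Z}(1+zw)=\sum_q e_q(\mathcal Z)w^q$. With the power sums $\pi_q=\sum_{z\in\mathcal Z}z^q$, Newton's identities read
$$q\,e_q=\sum_{i=1}^q(-1)^{i-1}e_{q-i}\,\pi_i. \tag{2}$$

**Sampling semialgebraic sets** (Basu, Pollack and Roy, 2006, Theorem 13.22). Consider $O(1)$ polynomials of degree $O(1)$ in $\nu$ real variables, with integer coefficients of $\tau$ bits. In $2^{O(\nu)}\mathrm{poly}(\tau)$ time, one can compute algebraic points that meet every connected component of the realization of every sign condition. The points have univariate representations of degree $2^{O(\nu)}$ and bit size $\tau2^{O(\nu)}$.

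**Discrete normal approximation** (Chen, Goldstein and Shao, 2011, Theorem 7.4). The *shift distance* of $X$ is $d_{TV}(X,X+1)$. Suppose that a $k$-SIIRV has shift distance at most $\xi$ after any one summand is omitted. Then it is within $O(1/\sigma+\xi)$ in total variation of a rounded $N(\mu,\sigma^2)$ variable, where $\mu$ and $\sigma^2$ are its mean and variance.

## 3 Proper Learning of Ternary Sums

We first reduce ternary sums to a polynomial list of parametric families, and then fit each family to the data.

### 3.1 Structure of Ternary Sums

A ternary sum is, up to exponentially small error, a short *core* plus twice a PBD.

**Theorem 1.** *Let $P\in\mathcal S_{n,3}$ and let $h\ge3$ be an integer. There are $n_0\le h$, a ternary sum $Y$ of order $n_0$, and an independent PBD $B$ of order $n-n_0$ such that the law $Q$ of $Y+2B$ has the same mean and variance as $P$, and*
$$\|P-Q\|_1\le 2^{3-h}.$$
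*For some $P$, every $Q$ of this form has $\|P-Q\|_1\ge4^{-h-1}$.*

Next we simplify the parameters of $B$. The *weight* of a multiset in a closed interval is $\prod_j(r_j+1)$, where the $r_j$ are the multiplicities of its distinct interior values. There are at most $2M^2$ patterns of interior multiplicities with weight at most $M$, so we aim for polynomial weight.

**Proposition 2.** *Let $\Omega$ be a closed interval of length $\eta$ with an endpoint $\alpha$. Let $R$ be a polynomial, let $v=s^a-1$ with $a\in\{1,2\}$, and put $F_{\mathcal Z}=R\prod_{p\in\mathcal Z}(1+pv)$. Suppose that for all multisets $\mathcal Z$ of $N$ points in $\Omega$, all $\mathcal A\subseteq\mathcal Z$ and all $|s|=1$,*
$$|F_{\mathcal Z\setminus\mathcal A}(s)|\le C_0^{|\mathcal A|}\exp\Big(-c_0|v|^2\sum_{p\in\mathcal Z}|p-\alpha|\Big), \tag{3}$$
*where $\eta\le\min(1,c_0/C_0^2)$. Then for every such $\mathcal Z$ and every $M\ge N+1$, some multiset $\mathcal Z'$ of $N$ points in $\Omega$ has weight at most $M$ and*
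$$\|F_{\mathcal Z}-F_{\mathcal Z'}\|\le2C_0N^2\sqrt{(N+1)/M}.$$

**Templates.** Fix integers $D=O(L)$ and $M=\varepsilon^{-O(1)}$. A *template* consists of an integer shift $t\ge0$ and $J=O(1)$ blocks. Block $b$ has a polynomial size $N_b$, a step $a_b\in\{1,2\}$, a bounded region $\Omega_b$ and a center $c_b\in\Omega_b$, all given by rational data. There are two kinds of block.

- In a *real* block, $\Omega_b$ is a closed interval.
- In a *complex* block, $\Omega_b$ is a closed disc. The block also has a repetition number $r_b$ that divides $N_b$ and satisfies $N_b/r_b\le D$.

A *filling* $\mathcal Z$ assigns to each block a multiset $\mathcal Z_b$ of $N_b$ points in $\Omega_b$. In a complex block, $\mathcal Z_b$ must consist of $r_b$ copies of one multiset. Define
$$G_b(s)=\prod_{p\in\mathcal Z_b}\ell_p(s^{a_b})=\sum_{q=0}^{N_b}e_q(\mathcal Z_b-c_b)\,(s^{a_b}-1)^q\,\ell_{c_b}(s^{a_b})^{N_b-q}, \tag{4}$$
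$$F_{\mathcal Z}=s^t\prod_{b\text{ real}}G_b\prod_{b\text{ complex}}G_b\bar G_b,$$
where the bar conjugates coefficients. Let $\widetilde F_{\mathcal Z}$ be the same product with every sum (4) truncated to $q\le D$. It depends on only $O(L)$ ESPs.

A filling is *centered* if $|e_1(\mathcal Z_b-c_b)|\le1$ for all $b$. It is *light* if every real block has weight at most $M$. A list of templates is *adequate* for $P$ if:

- **(a)** every filling has $F_{\mathcal Z}\in\mathcal S_{n,k}$, with summands that can be read off from $\mathcal Z$;
- **(b)** every centered filling has $\|F_{\mathcal Z}-\widetilde F_{\mathcal Z}\|\le\delta$;
- **(c)** some template has a centered light filling with $\|F_{\mathcal Z}-P\|\le\delta$.

**Proposition 3.** *Given $n$, $\varepsilon$ and $\hat\mu$, one can compute in polynomial time values $D,M$ and a list of templates that is adequate for every $P\in\mathcal S_{n,3}$ with $|\mu-\hat\mu|\le\sigma\le2\varepsilon^{-3}$.*

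### 3.2 Fitting a Template

The next result solves constraints on the truncated ESPs in time $2^{O(L)}$.

**Proposition 4.** *Fix a template and an accuracy $\delta'=\varepsilon^{O(1)}$. Let $\Phi$ consist of $O(1)$ non-strict polynomial inequalities of degree $O(1)$ in the real and imaginary parts of $e_q(\mathcal Z_b-c_b)$, $q\le D$, with rational coefficients of polynomial bit size. In polynomial time one can list rational fillings with the following property. If some light filling satisfies $\Phi$, then a listed filling is within $\delta'$, point by point, of a filling that satisfies $\Phi$.*

ESP coordinates make the system small, but they do not express that the parameters lie in their regions. We therefore relax that requirement. For a multiplicity pattern of least dimension among the solutions, no parameter can leave its region without first creating a pattern of smaller dimension. A whole connected component of the relaxed system is then valid, and one sample point per component suffices.

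**Theorem 5.** *Given $n$, $\varepsilon$ and $O(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ samples from any $P\in\mathcal S_{n,3}$, RootFit uses $\mathrm{poly}(1/\varepsilon,\log n)$ bit operations and outputs $Q\in\mathcal S_{n,3}$ such that $d_{TV}(P,Q)\le\varepsilon$ with probability at least $9/10$. The output is a list of rational summand laws with their multiplicities.*

The sample size matches the lower bound of Diakonikolas et al. (2016a, Theorem 1.2), which holds for large $n$ and applies also to improper learners. RootFit has four steps.

1. Estimate the mean, the variance and the probability of an odd outcome. If the variance is large, output an explicit sum that matches them.
2. Otherwise, smooth the empirical distribution to obtain an estimate $H$.
3. For each template, apply Proposition 4 to the constraints that $\mathcal Z$ is centered and that $\widetilde F_{\mathcal Z}$ is close to $H$ in a weighted Euclidean norm.
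4. Return the candidate closest to $H$.

**Comparison to earlier techniques.** Diakonikolas et al. (2016b) introduced the strategy of guessing multiplicities and solving a polynomial system, using the degree principle of Riener (2012). Both stages cost them $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ for PBDs. Propositions 2 and 4 make both stages polynomial, and our proof with step $1$ and no core covers that case too.

Theorem 1 is a quantitative counterpart of a result of Debus, Riener and Schabert (2024), who find stable polynomials with few roots off the boundary under a few linear constraints. The motion in Proposition 2 follows a Vandermonde curve (Kostov, 1989). Expansion (4) is the Krawtchouk expansion of Roos (2000).

Labahn et al. (2023) use ESP coordinates for each multiplicity pattern to solve symmetric systems. Mohammadi, Chau and Muandet (2025) evaluate weighted leave-one-out ESPs through Newton's identities and shared partial products. We impose such recursions as quadratic equations, and arrange the products in an unbalanced tree as in Strassen (1983).

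## 4 Sums over Larger Alphabets

Let $\mathcal S^\gamma_{n,k}\subseteq\mathcal S_{n,k}$ consist of the sums whose summands give probability at least $\gamma$ to each of $0,\dots,k-1$. Kalavasis, Stavropoulos and Zampetakis (2022) study proper learning under regularity assumptions on summands from an exponential family, by means of covers.

For $k\ge4$, nonnegativity couples the parameters of a summand. A margin $\gamma$ removes this coupling locally, since each parameter can move in a small interval or disc independently of the others. The summands therefore fall into a constant number of types, each described by a constant number of blocks.

**Proposition 6.** *Fix $k\ge2$ and $\gamma>0$. Given $\varepsilon$ and $n=O(\varepsilon^{-6})$, one can compute in polynomial time values $D,M$ and a list of templates that is adequate for every $P\in\mathcal S^\gamma_{n,k}$.*

**Theorem 7.** *Fix $k\ge2$ and $\gamma>0$. Given $n$, $\varepsilon$ and $O(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ samples from any $P\in\mathcal S^\gamma_{n,k}$, RootFit uses $\mathrm{poly}(1/\varepsilon,\log n)$ bit operations and outputs $Q\in\mathcal S_{n,k}$ such that $d_{TV}(P,Q)\le\varepsilon$ with probability at least $9/10$.*

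## 5 Conclusion, Limitations, and Discussion

Ternary sums can be properly learned in polynomial time from the optimal number of samples, although all their covers have superpolynomial size. The same time and sample bounds hold over any fixed alphabet for summands with a margin.

We do not settle unrestricted $k$-SIIRVs for $k\ge4$. A summand supported on $\{0,2,3\}$ ties its real root to its complex roots, and templates cannot express this. In Theorem 7, the exponent of the running time depends on $k$ and $\gamma$, and the output need not have margin $\gamma$. We have not optimized the exponent in Theorem 5, and the algorithm is not intended to be practical.

## Appendix: Proofs

We prove the structural results and the fitting procedure first. The two learning theorems share a proof, which comes last.

### Proof of Theorem 1

Let $\mathcal H_N$ be the set of real polynomials $G$ of degree at most $N$ with $G(1)=1$ and no zero in $\operatorname{Re}s>0$.

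We have $\mathcal H_{2g}=\mathcal S_{g,3}$. Indeed, for a ternary law $f$, the function $f(s)/s=f_0/s+f_1+f_2s$ has positive real part when $\operatorname{Re}s>0$. Conversely, the real linear and irreducible quadratic factors of $G\in\mathcal H_{2g}$, normalized at $s=1$, have nonnegative coefficients. Pairing the linear ones gives at most $g$ ternary laws.

**One step.** Let $G\in\mathcal H_N$ with $N\ge2$, and put $q=\lfloor N/2\rfloor$ and
$$\Delta_N=\Big(\frac{1-s}2\Big)^q\Big(\frac{1+s}2\Big)^{N-q}=\Big(\frac{1-s^2}4\Big)^q\Big(\frac{1+s}2\Big)^{N-2q}.$$
Then $\|\Delta_N\|_1\le2^{-q}$. We claim that for some real $|t|\le2$, the polynomial $G+t\Delta_N$ lies in $\mathcal H_{N-1}$, in $s\,\mathcal H_{N-1}$, or in $\ell_p(s^2)\,\mathcal H_{N-2}$ for some $p\in(0,1)$.

The map $s=(1-w)/(1+w)$ sends the open unit disc onto $\operatorname{Re}s>0$. The real polynomial
$$A(w)=(1+w)^N\,G\Big(\frac{1-w}{1+w}\Big)$$
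has $A(0)=1$ and no zero in the open disc. Under this transformation, $G+t\Delta_N$ becomes $A+tw^q$. If $A$ vanishes on the unit circle, take $t=0$.

Otherwise $\varphi=w^q/A$ is holomorphic near the closed disc. Suppose that it takes no real value of modulus at least $1/2$ on that disc. Then $1-4\varphi^2$ avoids $(-\infty,0]$, so its principal square root $\psi$ has positive real part. The function $\chi=2\varphi/(1+\psi)$ satisfies $\chi^2=(1-\psi)/(1+\psi)$, and hence $|\chi|<1$ on the closed disc. But $\chi=w^q+O(w^{q+1})$, which contradicts Cauchy's estimate.

Thus $A+tw^q$ has a zero in the closed disc for some real $|t|\le2$. The set of such $t$ is closed, and we choose one of least modulus. By Hurwitz's theorem, $A+tw^q$ has no zero in the open disc.

In both cases, $G+t\Delta_N\in\mathcal H_N$ and its transform has a zero $w_0$ on the circle. If $w_0=-1$, its coefficient of $s^N$ vanishes. If $w_0=1$, it is divisible by $s$. Otherwise it has zeros $\pm iy\ne0$ and the factor $(s^2+y^2)/(1+y^2)$. This proves the claim.

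**Iteration.** Start from $G=P$ and $N=2n$, and apply the claim to the remaining factor while $N\ge2h$. The extracted factors are distributions, and each value of $N$ occurs at most once. The total $\ell_1$ error is therefore at most
$$\sum_{N\ge2h}2\cdot2^{-\lfloor N/2\rfloor}=2^{3-h}.$$
Each perturbation is divisible by $(1-s)^3$, so the mean and variance do not change.

Count each degree drop as an extracted factor $1$. Pair the factors $1$ into summands $\ell_0(s^2)$, and pair the factors $s$ into summands $\ell_1(s^2)$. Absorb the at most two unpaired factors into the remaining polynomial. Its degree bound is then even and at most $2h+1$, so it belongs to $\mathcal H_{2n_0}$ for some $n_0\le h$. This is the law of $Y$. The other $n-n_0$ factors give $2B$.

**Lower bound.** Take $n=h+1$, $N=2n$ and $P=((1+s)/2)^{N}$, whose transform is the constant $1$. Any admissible $Q$ has a factor $\ell_p(s^2)$, so its transform vanishes at a point of the unit circle. The transform of each monomial $s^x$ is $(1-w)^x(1+w)^{N-x}$, which has modulus at most $2^N$ there. Hence $1\le2^N\|P-Q\|_1$. ∎

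### Proof of Proposition 2

Suppose that $\mathcal Z$ has weight $W>M$. Since $M\ge N+1$, it has $g\ge2$ distinct interior values $y_1,\dots,y_g$. Let $r_j$ be their multiplicities, let $y_g$ be the value nearest to $\alpha$, and put $w_j=\prod_{i\ne j}(y_j-y_i)$. Move the values according to
$$\dot y_j=\pm\frac{r_gw_g}{r_jw_j},$$
with the common sign chosen so that $y_g$ approaches $\alpha$ at unit speed.

Within the open set of distinct interior configurations, the maximal solution lasts for time at most $\eta\le1$. It therefore has a subsequential limit with fewer distinct interior values. We bound the change in $F_{\mathcal Z}$ up to that limit.

Partial fractions give
$$\sum_j\frac1{w_j(1+y_jv)}=\frac{(-v)^{g-1}}{\prod_j(1+y_jv)}.$$
At $v=0$, this shows that $\lambda=\sum_{p\in\mathcal Z}|p-\alpha|>0$ is constant along the motion. With $\mathcal A=\{y_1,\dots,y_g\}$, it also gives
$$\dot F_{\mathcal Z}=\pm r_gw_g\,v^g\,F_{\mathcal Z\setminus\mathcal A}.$$

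Put $d=g-1$ and $x_j=|y_j-\alpha|$. Then $|w_g|\le\prod_{j\le d}x_j$. This product is at most $\eta^d$. By the AM–GM inequality, it is also at most $(\lambda/d)^d/\prod_{j\le d}r_j$. The geometric mean of the two bounds yields
$$|w_g|\le(\eta\lambda/d)^{d/2}\prod_{j\le d}r_j^{-1/2}.$$
Moreover, $|v|\le2$ and $|v|^de^{-c_0\lambda|v|^2}\le(d/(2ec_0\lambda))^{d/2}$. Combining these bounds with (3),
$$\|\dot F_{\mathcal Z}\|\le2C_0N\Big(\frac{C_0^2\eta}{2ec_0}\Big)^{d/2}\prod_{j\le d}r_j^{-1/2}\le2C_0N\prod_{j\le d}(2r_j)^{-1/2}\le2C_0N\sqrt{\frac{N+1}{W}}.$$
Repeat the procedure while the weight exceeds $M$. There are at most $N$ stages, each of duration at most $1$. ∎

### A Truncation Bound

Both template constructions use the following observation. Multiplying the $q$th term of (4) by $\tau^q$ replaces every parameter $p$ by $c_b+\tau(p-c_b)$. Introduce a separate variable $\tau_j$ in this way for each factor $G_b$ or $\bar G_b$. Factors of size at most $D$ may be left alone, because truncation does not affect them.

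Suppose that the resulting product is $O(1)$ for $|s|=1$ and all $|\tau_j|\le2$. By Cauchy's estimate, the coefficient of $\prod_j\tau_j^{q_j}$ is $O(2^{-\sum_jq_j})$. There are $O(1)$ variables, so summing over the terms with some $q_j>D$ gives
$$\|F_{\mathcal Z}-\widetilde F_{\mathcal Z}\|=O(2^{-D}). \tag{5}$$

### Proof of Proposition 3

Choose $h=O(L)$ with $2^{3-h}\le\delta/3$. Put $\beta=\delta\varepsilon^6/24$ and $N^*=\lceil2\varepsilon^{-6}/\beta\rceil+2$. Each template has the following parts.

- An even shift $t\ge0$ with $|t-\hat\mu|\le2h+2N^*+2\varepsilon^{-3}$.
- Two core blocks of step $1$. One is real, on $[0,1]$, with even size $N_1$. The other is complex, on $|p-\frac12|\le\frac12$, with size $N_2$ and repetition number $1$. We require $N_1/2+N_2\le h$.
- Sixteen real blocks of step $2$, on the intervals $[i/16,(i+1)/16]$, with sizes $N_3,\dots,N_{18}\le N^*$.

Empty blocks are omitted. Each center ranges over a rational $1/N_b$-net of its region. We list all choices with
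$$t/2+N_1/2+N_2+\sum_{b\ge3}N_b\le n.$$
The list has polynomial size. Property (a) follows by using $t/2$ summands equal to $2$ and padding with summands equal to $0$.

**Property (b).** Take $D\ge2h$. The core blocks are then not truncated, and their product is a distribution.

Consider a step-$2$ block inside $[0,1/2]$, with center $c$ and $N$ points $c+z_i$. Put $v=s^2-1$, so that $2\operatorname{Re}v=-|v|^2$ on the unit circle. For $|\tau|\le2$, the inequality $\log y\le y-1$ and the centering condition $|\sum_iz_i|\le1$ give
$$\log\prod_i|1+(c+\tau z_i)v|^2\le|v|^2\Big(4\sum_iz_i^2-Nc(1-c)\Big)+O(1).$$
Since $|z_i|\le1/16$ and $|z_i|\le2c+z_i$, we have $4\sum_iz_i^2\le Nc/2+1/4$. As $c\le1/2$, the right side is bounded above by a constant. Blocks inside $[1/2,1]$ are treated in the same way, using $|z_i|\le2(1-c)-z_i$. Now (5) gives (b) for some $D=O(L)$.

**Property (c).** Apply Theorem 1, at a cost of $\delta/3$. The core $Y$ fills the first two blocks. The parameters of $B$ satisfy
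$$\sum_p\min(p,1-p)\le2\operatorname{Var}B\le2\varepsilon^{-6}.$$

We first combine tiny parameters, as in Diakonikolas et al. (2016b). Divide the parameters in $(0,\beta]$ into batches of sum at most $2\beta$, all but one of which have sum at least $\beta$. Replace each batch by its sum and zeros. Replacing $(p,p')$ by $(p+p',0)$ changes the product by at most $4pp'$ in $\|\cdot\|$. A batch of sum $\lambda$ therefore costs at most $2\lambda^2\le4\beta\lambda$. Treat the parameters in $[1-\beta,1)$ symmetrically.

The total cost is at most $8\beta\varepsilon^{-6}=\delta/3$, and at most $N^*$ parameters remain in $(0,1)$. Let $t$ be twice the number of parameters equal to $1$. The mean has not changed, so $t$ lies in the listed range.

Distribute the parameters in $(0,1)$ among the sixteen intervals. In each interval, let $\alpha$ be the endpoint farther from $1/2$. By (1),
$$|1+pv|\le\exp\big(-p(1-p)|v|^2/2\big)\le\exp\big(-|p-\alpha|\,|v|^2/4\big).$$
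The other factors multiply to a distribution. Hence (3) holds with $c_0=1/4$ and $C_0=2$, and $\eta=1/16$ is allowed.

Apply Proposition 2 to each interval in turn, with a polynomial $M\ge4^h$ large enough that the total cost is at most $\delta/3$. The real core block has weight at most $4^h$, so the filling is light. Finally, choose each center within $1/N_b$ of the mean of its block. This makes the filling centered. ∎

### Proof of Proposition 4

**Shapes.** The *shape* of a real block records the multiplicities of its two endpoints and, for each $j\ge1$, the number $d_j$ of distinct interior values of multiplicity $j$.

In a complex block, use an affine coordinate $z$ in which the region is the unit disc, and consider the multiset before repetition. Its shape records the number $d_0$ of points in the open disc, counted with multiplicity. It also records, for each $j\ge1$, the number $d_j$ of distinct points of multiplicity $j$ on the circle. Here $\prod_{j\ge1}(j+1)^{d_j}\le2^D$.

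The number of sequences with $\prod_{j\ge1}(j+1)^{d_j}\le M$ is at most
$$M^2\sum_{(d_j)}\prod_{j\ge1}(j+1)^{-2d_j}=M^2\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2M^2.$$
We can therefore enumerate all shapes of light fillings in polynomial time.

**A small system for each shape.** For each block and each $j$ with $d_j>0$, introduce as unknowns the coefficients of
$$E_j(w)=1+\sum_{q=1}^{d_j}e_{j,q}w^q.$$
They are real in real blocks and complex in complex blocks. They determine a multiset of $d_j$ complex numbers through $E_j=\prod_z(1+zw)$, and this multiset depends continuously on them. In complex blocks, for $j\ge1$, impose
$$e_{j,d_j-q}=e_{j,d_j}\,\overline{e_{j,q}}\qquad(0\le q\le d_j), \tag{6}$$
where $e_{j,0}=1$. These equations say that the multiset is invariant under $z\mapsto1/\bar z$. They hold whenever it lies on the circle.

The power sums of these points, with their multiplicities, are given by
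$$\sum_j\max(j,1)\,\frac{wE_j'(w)}{E_j(w)}=\sum_{q\ge1}(-1)^{q-1}\pi_qw^q. \tag{7}$$
We add the fractions along a binary tree in which leaf $j$ has depth $O(\log(j+2))$. A prefix code for the integers provides such a tree. At each internal node, introduce the coefficients of a numerator and a denominator, subject to
$$U=U_1V_2+U_2V_1,\qquad V=V_1V_2,$$
where $U_i/V_i$ are the fractions at its children. The degrees at a node are at most the sum of the $d_j$ below it. The number of variables is therefore
$$O\Big(\sum_jd_j\log(j+2)\Big)=O(D+\log M)=O(L).$$

At the root, introduce $\pi_1,\dots,\pi_D$ and impose
$$V\sum_{q\le D}(-1)^{q-1}\pi_qw^q\equiv U\pmod{w^{D+1}}.$$
Since $V(0)=1$, this determines the power sums in (7). The first $D$ power sums of $\mathcal Z_b-c_b$ are known affine functions of these, which account for endpoints, repetition and the change of coordinate. Finally, introduce $e_q(\mathcal Z_b-c_b)$ for $q\le D$ and impose (2).

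All equations have degree at most two, and every auxiliary variable is uniquely determined by the $E_j$. Split complex quantities into real and imaginary parts, and combine the equations into one sum of squares. Together with $\Phi$, this defines a closed set $\mathcal V\subseteq\mathbb R^{O(L)}$ by $O(1)$ polynomials of degree $O(1)$. By the sampling theorem of Section 2, we can find a point in every connected component of $\mathcal V$ in polynomial time.

**Some component consists of fillings.** Among the light fillings that satisfy $\Phi$, choose one that minimizes
$$\Psi=\sum_b\Big(2d_0+\sum_{j\ge1}d_j\Big),$$
where $d_0=0$ for real blocks. Consider the set $\mathcal V$ for its shape. Call a point of $\mathcal V$ *regular* if the following hold in every block:

- the points of all $E_j$ with $j\ge1$ are distinct, and lie in the interior of the interval or on the circle, as appropriate;
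- the points of $E_0$ lie in the open disc.

The chosen filling gives a regular point.

The regular points form a relatively open subset of $\mathcal V$. This follows from continuity of roots. A simple real root of a real polynomial stays real under small perturbations. Likewise, by the symmetry (6), a simple root on the circle stays on the circle.

They also form a closed subset. A limit of regular points describes a filling that satisfies $\Phi$, since the regions and $\mathcal V$ are closed. This filling is light, because merging two values replaces $(r+1)(r'+1)$ by the smaller number $r+r'+1$, and reaching an endpoint removes a factor. If the limit is not regular, then two distinct values have merged, a real value has reached an endpoint, or a point of $E_0$ has reached the circle. Each of these events strictly decreases $\Psi$, contradicting minimality.

Hence an entire connected component of $\mathcal V$ is regular, and its sample point describes a filling that satisfies $\Phi$.

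**Rounding.** For each shape and each sample point, approximate the points of every $E_j$ to accuracy $\delta'/4$. This takes polynomial time, since the degrees are $O(L)$ and the coefficients have algebraic representations of polynomial size. Project the approximations onto their regions, and move them by at most $\delta'/4$ to rational points of those regions. The resulting fillings form the required list. ∎

### Proof of Proposition 6

Put $m=k-1$. Write the law of a summand $X$ as $\prod_{j=1}^m\ell_{p_j}$. Then $e_q(p_1,\dots,p_m)=\mathbb E\binom Xq\in[0,m^q]$, which implies $|p_j|\le2m$.

**The list and property (a).** Let $\eta\le1/4$ be a small rational constant. Round each real parameter to $\eta\mathbb Z$, and one member of each nonreal conjugate pair to $\eta\mathbb Z[i]$. The resulting tuple, with each entry marked as real or paired, is the *type* of the summand. Assign to each real entry the interval of radius $\eta$ around it, and to each paired entry the disc of radius $4\eta$.

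Call a type *admissible* if its entries have modulus at most $2m+1$ and all $k$ coefficients of its polynomial are at least $\gamma/2$. There are $O(1)$ admissible types. For small $\eta$, every summand of $P$ has an admissible type. Moreover, every choice of parameters from the regions of an admissible type gives a distribution $f$ with all probabilities at least $\gamma/4$. By (1), with $u=s-1$ and $\kappa=(\gamma/4)^2$,
$$|f(s)|^2\le1-\kappa|u|^2\qquad(|s|=1). \tag{8}$$

Enumerate all ways of dividing $n$ summands among the admissible types. Split each type into a group of size $rD$ and a group of size less than $D$. Each nonempty group contributes one step-$1$ block for each entry of its type. Its complex blocks have repetition number $r$ in the first case and $1$ in the second. Take $t=0$, and let each center range over a rational $1/N_b$-net of its region.

The list has polynomial size. Taking one point from every block of a group, together with the conjugates for complex blocks, forms a valid summand. This proves (a).

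**Property (b).** Fix a group, and write the parameters of its $i$th summand as $c_j+z_{ij}$ for $j\le m$, listing conjugate blocks separately. Let $f=\prod_j\ell_{c_j}$ and $f^{(i)}=\prod_j\ell_{c_j+\tau_jz_{ij}}$, where $|\tau_j|\le2$. Expanding in $u$,
$$f^{(i)}=f+\zeta_iu+O(\eta|u|^2),\qquad \zeta_i=\sum_j\tau_jz_{ij}=O(\eta),\qquad f=1+O(|u|),$$
with constants that depend only on $k$. For small $\eta$, (8) gives
$$|f^{(i)}|^2\le1-\kappa|u|^2+2\operatorname{Re}(\zeta_iu)+O(\eta|u|^2)\le1+2\operatorname{Re}(\zeta_iu).$$
Centering gives $|\sum_i\zeta_i|\le2m$, so $\prod_i|f^{(i)}|^2\le e^{8m}$. By (5), some $D=O(L)$ makes the truncation error at most $\delta/3$. This argument does not use repetition, so it applies to arbitrary centered multisets in the regions.

**Property (c).** Start with the parameters of $P$. Delete $g$ factors from a real block of a group of size $N$. Each affected summand is bounded on the circle by a constant that depends only on $k$, and the others obey (8). The product is therefore at most $C_0^g\exp(-\kappa N|u|^2/2)$, with $C_0$ independent of $\eta$.

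Since $\sum_p|p-\alpha|\le N$, condition (3) holds with $c_0=\kappa/2$. Choose $2\eta\le c_0/C_0^2$. Proposition 2 then makes all real blocks light for a polynomial $M$, at a total cost of $\delta/3$. Choose centers within $1/N_b$ of the block means.

It remains to create the repetition. Let $z_1,\dots,z_{rD}$ be the points of a complex block, measured from the center of its disc, so that $|z_i|\le\eta$. On $|w|<1/\eta$, define
$$T(w)=\prod_i(1+z_iw)^{1/r},$$
and write its Taylor polynomial of degree $D$ as $T_D=\prod_{j=1}^D(1+y_jw)$.

Since $|T|\le2^D$, the $q$th coefficient of $T$ has modulus at most $2^D\eta^q$. For $|w|\le1/(4\eta)$, it follows that
$$|T-T_D|\le2^{-D}/3<(3/4)^D\le|T|.$$
Thus $T_D$ has no zero there, and $|y_j|\le4\eta$. Also $T_D^r\equiv T^r\pmod{w^{D+1}}$, so $r$ copies of the $y_j$ have the same first $D$ ESPs as the $z_i$. The two multisets have the same size, so this equality persists under translation.

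Make this replacement in every complex block of size $rD$. It preserves $\widetilde F_{\mathcal Z}$ and the centering condition, so it changes $F_{\mathcal Z}$ by at most $2\delta/3$. The result is the required filling. ∎

### Proof of Theorems 5 and 7

We obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Put $m=k-1$, and let $\rho$ be the probability of an odd outcome.

The fourth central moment of $P$ is at most $3\sigma^4+m^2\sigma^2$. By Chebyshev's inequality, the empirical estimates from $O(\varepsilon^{-2})$ samples satisfy
$$|\hat\mu-\mu|\le\varepsilon\sigma,\qquad|\hat\sigma^2-\sigma^2|\le\varepsilon(\sigma^2+1),\qquad|\hat\rho-\rho|\le\varepsilon$$
with probability at least $0.95$. We assume this from now on.

**Large variance: $\hat\sigma\ge\varepsilon^{-3}$.** For Theorem 5, let $n_1=1$ and $Z\sim\mathrm{Ber}(\hat\rho)$. For Theorem 7, let $n_1=\lceil\varepsilon^{-2}\rceil$ and $Z\sim\mathrm{Bin}(n_1,1/2)$. In both cases $n_1=O(\varepsilon\sigma)$, and $n_1<n$ because $\sigma^2\le nm^2/4$. Put $n'=n-n_1$ and $\hat p=\hat\mu/(mn)$.

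A summand with mean $\mu_i$ has variance at most $\mu_i(m-\mu_i)$. By concavity, $\sigma^2\le\mu(m-\mu/n)$. It follows that $m^2n'\hat p(1-\hat p)\ge\sigma^2-O(\varepsilon\sigma)>0$. Define
$$r=\min\Big(n',\Big\lfloor\frac{\hat\sigma^2}{m^2\hat p(1-\hat p)}\Big\rfloor\Big),\qquad\hat B=\lfloor(n'-r)\hat p\rfloor+\mathrm{Bin}(r,\hat p).$$
Then $\hat B$ is a PBD of order $n'$, and $m\hat B$ has mean $\mu+O(\varepsilon\sigma)$ and variance $(1+O(\varepsilon))\sigma^2$. We output the law of $Z+m\hat B$, with $Z$ independent of $\hat B$. It lies in $\mathcal S_{n,k}$. Normal laws whose parameters differ by these amounts are $O(\varepsilon)$-close in total variation.

For Theorem 7, each summand of $P$ is a fair coin on $\{0,1\}$ with probability $2\gamma$. Its leave-one-out shift distances are therefore $O(n^{-1/2})$. Those of the output are $O(n_1^{-1/2})$. The normal approximation of Section 2 applies to both, with error $O(\varepsilon)$.

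For Theorem 5, use Theorem 1 with $h=O(L)$ to replace $P$ by the law of $Y+2B$, at a cost of $\varepsilon$. Then $2B$ has mean $\mu+O(h)$ and variance $\sigma^2+O(h^2)$. A PBD of variance $\Theta(\sigma^2)$ is unimodal with largest probability $O(1/\sigma)$, so its shift distance is $O(1/\sigma)$. Replacing $Y$ by $Y\bmod2$ therefore costs $O(h/\sigma)$. The law of $Y\bmod2$ is $O(\varepsilon)$-close to that of $Z$. By normal approximation, $B$ is $O(\varepsilon)$-close to $\hat B$.

**Small variance: $\hat\sigma<\varepsilon^{-3}$.** Now $\sigma\le2\varepsilon^{-3}$. For Theorem 7, the bound $\sigma^2\ge n\gamma^2$ also gives $n=O(\varepsilon^{-6})$. Proposition 3 or Proposition 6 thus supplies an adequate list.

Let $S=\lceil\hat\sigma\rceil+1=\Theta(\sigma+1)$ and $I=\{x\in\mathbb Z:|x-\hat\mu|\le S/\varepsilon\}$. For a sequence $g$, define
$$\|g\|_*^2=\sum_{x\in I}\Big(S+\frac{(x-\hat\mu)^2}S\Big)g_x^2.$$
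The reciprocals of the weights sum to $O(1)$, and the weights are $O(\varepsilon^{-5})$. Hence
$$\sum_{x\in I}|g_x|=O(\|g\|_*),\qquad\|g\|_*=O(\varepsilon^{-3})\,\|g\|_2. \tag{9}$$

*Smoothing.* We use a mollified Fourier estimate, as in Diakonikolas et al. (2016a). By (1),
$$|P(e^{i\theta})|\le\exp(-c\,\sigma^2\sin^2\theta)$$
for a constant $c>0$. For ternary summands this follows from $|s^i-s^j|\ge|i-j|\,|\sin\theta|$ for $|i-j|\le2$, together with the variance formula $\sum_{i<j}f_if_j(i-j)^2$. For summands with a margin, it follows from $f_0f_1\ge\gamma^2$ and $\sigma^2=O(n)$.

Let $\omega=C\sqrt L/S$ for a large constant $C$. If $\omega\ge\pi/4$, let $K$ be the point mass at $0$. Otherwise, let $K$ be the sequence whose Fourier transform is $1$ within distance $\omega$ of $\pi\mathbb Z$, is $0$ beyond distance $2\omega$, and is linear in between. In this second case $S$ is large, so $\sigma=\Theta(S)$. In both cases, Parseval's identity gives
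$$\sum_xK_x^2=O(\omega),\qquad\sum_xx^2K_x^2=O(1/\omega),\qquad\|K*P-P\|_2\le\delta.$$

Let $H$ be the convolution of $K$ with the empirical distribution of $T=\lceil\varepsilon^{-2}\sqrt L\rceil$ fresh samples. With $X\sim P$,
$$\mathbb E\|H-K*P\|_*^2\le\frac1T\,\mathbb E\sum_x\Big(S+\frac{(x-\hat\mu)^2}S\Big)K_{x-X}^2=\frac{O\big(S\omega+1/(S\omega)\big)}T=O(\varepsilon^2).$$
Round $H$ on $I$ to rational values, with $\ell_2$ error at most $\delta$. By Markov's inequality and (9), $\|H-P\|_*=O(\varepsilon)$ with probability at least $0.95$.

*Fitting.* For a large constant $C'$, apply Proposition 4 to each template with the system
$$\Phi:\qquad\|\widetilde F_{\mathcal Z}-H\|_*^2\le(C'\varepsilon)^2,\qquad|e_1(\mathcal Z_b-c_b)|^2\le1\ \text{ for all }b.$$
By (4), it has degree at most $4J$ in the ESPs, and it can be written down in polynomial time.

Properties (b) and (c), together with (9), show that some light filling satisfies $\Phi$. By (b), every filling that satisfies $\Phi$ has $\|F_{\mathcal Z}-H\|_*=O(\varepsilon)$. Moving all parameters by $\delta'$ within their regions changes each affected summand by $O(\delta')$ in $\ell_1$. With $\delta'=\delta/(1+\sum_bN_b)$, some listed rational filling therefore obeys the same bound.

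Compute $F_{\mathcal Z}$ exactly for every listed filling, and return the one, $Q$, that is closest to $H$ in $\|\cdot\|_*$. By (a), $Q\in\mathcal S_{n,k}$, and $\|P-Q\|_*=O(\varepsilon)$. Finally, (9) and Chebyshev's inequality give
$$d_{TV}(P,Q)\le\sum_{x\in I}|P_x-Q_x|+\Pr(X\notin I)=O(\varepsilon).$$
The algorithm uses $O(\varepsilon^{-2}\sqrt L)$ samples in total, and every step takes polynomial time. ∎
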